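\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\g}{\mathfrak g}
\newcommand{\tor}{\mathfrak t}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Non-intersecting Brownian walkers and the relaxation time of large $N$ Yang-Mills theory on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the approach to equilibrium of two-dimensional Yang-Mills theory on a sphere, with the heat-kernel action and a compact, simple, simply connected gauge group $G$, such as ${\rm SU}(N)$, ${\rm Sp}(2N)$ or ${\rm Spin}(N)$. On any lattice, we show that the Langevin dynamics satisfies a logarithmic Sobolev inequality with a constant polynomial in $\dim G$, the number of links, the total area and the inverse of the smallest plaquette area. In the continuum we consider the Ornstein-Uhlenbeck dynamics of the holonomy loop, which is a Brownian bridge on $G$. We show that its relaxation time is at most polynomial in $\dim G$ and the area. Neither dynamics is therefore exponentially slow in $N$ at any fixed coupling, the Douglas-Kazakov point included. When the area in 't Hooft units is below a small absolute constant, the continuum relaxation time is bounded independently of $G$. The proofs rest on the fact that the eigenvalues of the holonomy are Brownian walkers conditioned on a convex event, and on a bound for the instability of instantons which is uniform in the rank.
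\end{abstract}

\section{Introduction}

\subsection{Background results}

The partition function of Yang-Mills theory on a sphere of area $A$ is the heat kernel of the gauge group at the identity. At large $N$ it has a third order phase transition at $A=\pi^2$ \cite{DK}, which is induced by instantons \cite{GM}. Forrester, Majumdar and Schehr \cite{FMS} identified this partition function, for ${\rm U}(N)$, ${\rm Sp}(2N)$ and ${\rm SO}(2N)$, with a normalized reunion probability of $N$ non-intersecting Brownian walkers on a segment, and found Tracy-Widom laws in the critical window. They observed that for ${\rm Sp}(2N)$ this ratio is a true probability, namely that $N$ non-intersecting excursions stay below a wall, while for ${\rm U}(N)$ it is not. The equilibrium theory has since been made rigorous \cite{Li,LM,LW,DN}.

Much less is known about dynamics. The action is far from convex: it has a critical manifold for each instanton, at a height of order at least $N$. If these, or any other states, were metastable at large $N$, the relaxation time would be exponential in $N$.

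For lattice theories with Wilson's action, Shen, Zhu and Zhu \cite{SZZ} obtained bounds uniform in $N$ at strong coupling, where the Bakry-\'Emery criterion applies. Piazza and Shen \cite{PS} recently proved a logarithmic Sobolev inequality for two-dimensional ${\rm SU}(N)$ lattice gauge theory at all couplings. We know of no bound polynomial in $N$ which holds across the Douglas-Kazakov transition.

In the continuum, the holonomies of a family of simple loops sweeping the sphere form a Brownian bridge on the group \cite{Se}. Its natural dynamics was introduced by L.~Gross, who proved a logarithmic Sobolev inequality with an added unbounded potential \cite{G91} and the uniqueness of the ground state \cite{G93}. On general loop spaces there are weak and local Poincar\'e inequalities \cite{Ai98,Eb2}, and the spectral gap can vanish even for a simply connected target \cite{Eb1}. Gaps are known for a different measure on loop groups \cite{DL} and, with the Levi-Civita connection, for loops in hyperbolic space \cite{CLW}. A recent preprint \cite{Sph} treats loops in a round sphere by integration by parts, with a constant depending on the dimension and the duration. None of these results bounds the gap of the Brownian bridge on a group in terms of the rank, which is our concern here.

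\subsection{Statement of problems and summary of new results}

Throughout, $G$ is a compact, simple, simply connected Lie group of dimension $d$, with identity $e$. Its Lie algebra $\g$ carries the inner product given by minus the Killing form, and $p_t$ is the kernel of $e^{t\Delta/2}$. This normalization incorporates the 't Hooft scaling. The partition function is $p_T(e)$, and for the classical groups $T=2A(1+{\cal O}(1/N))$ in the notation of \cite{FMS}. We call $T$ the area, so that the transition takes place at $T=2\pi^2$. The letters $C$ and $c$ denote positive \emph{absolute} constants, which may change from line to line. We consider two models.\\

\noindent{\bf Lattice model:} Let $\Gamma$ be a connected graph drawn on the sphere, with $E\ge1$ links. Its faces $f$ have areas $\tau_f>0$, with sum $T$ and minimum $\tau_{\min}$. The Yang-Mills measure is the probability measure on $G^E$
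\begin{equation}
\mu_\Gamma(dU)\propto\prod_f p_{\tau_f}(U_{\partial f})\prod_{\rm links}dU_l\;,
\end{equation}
where $U_{\partial f}$ is the ordered product around $f$. The Langevin dynamics is the diffusion with Dirichlet form $\int|\nabla F|^2d\mu_\Gamma$.\\

\noindent{\bf Continuum model:} Let $\mu$ be the law of the Brownian bridge $(\gamma_t)_{0\le t\le1}$ from $e$ to $e$ with generator $T\Delta/2$. Let $H$ be the space of paths $h:[0,1]\to\g$ with $h(0)=h(1)=0$ and $|h|_H^2=\int|\dot h|^2dt<\infty$. For a smooth function $F$ of finitely many $\gamma_t$ (a cylinder function), define $\nabla F\in H$ by
\[
\langle\nabla F,h\rangle_H=\partial_hF(\gamma)=\frac{d}{d\epsilon}F(e^{\epsilon h}\gamma)\Big|_{\epsilon=0}\;.
\]
The Dirichlet form of \cite{G91} and its spectral gap are
\begin{equation}
\cE(F)=T\int|\nabla F|_H^2\,d\mu\;,\qquad\lambda(G,T)=\inf_F\frac{\cE(F)}{\Var_\mu F}\;.
\end{equation}
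The relaxation time is $1/\lambda$. For a Gaussian bridge it would equal $1$.\\

\noindent{\bf Summary of new results:}\\

$\bullet$ The lattice model relaxes in polynomial time at every coupling.

\begin{theorem}\label{t1}
Let $M=dE\,(T+1/\tau_{\min})$. For every smooth $F$ on $G^E$,
\[
\Var_{\mu_\Gamma}F\le M^C\!\int|\nabla F|^2d\mu_\Gamma\;,\qquad\Ent_{\mu_\Gamma}(F^2)\le M^C\!\int|\nabla F|^2d\mu_\Gamma\;.
\]
\end{theorem}

$\bullet$ The relaxation time of the continuum model is also polynomial at every coupling.

\begin{theorem}\label{t2}
For every $T>0$ one has $\lambda(G,T)\ge\big(d\,(1+T)\big)^{-C}$.
\end{theorem}

$\bullet$ At small area the gap is bounded below independently of the group.

\begin{theorem}\label{t3}
There is an absolute constant $T_0>0$ such that $\lambda(G,T)\ge c$ for all $T\le T_0$.
\end{theorem}

We have not optimized the exponents. Our $T_0$ is far below $2\pi^2$, and we do not prove a bound independent of $N$ near the transition. Simple connectivity is needed: for ${\rm U}(N)$ and ${\rm SO}(2N)$ the loop space has several components and $\lambda=0$. In our proofs it enters precisely through the distinction noticed in \cite{FMS}. For simply connected groups the reunion ratio is the probability of an event, and this event is convex.

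In Section 2 we state the correspondence with walkers in the form we need and deduce bounds on the heat kernel. Section 3 treats the lattice model and Section 4 the continuum model. Appendix A contains estimates on the operator norm which are uniform in $G$.

\section{Correspondence between the heat kernel and walkers in a convex domain}

\subsection{The walkers}

The material of this subsection is classical (see e.g.\ \cite{Bi}). Fix a Cartan subalgebra $\tor$. We take the roots $\alpha$ to be real, so that $\ad X$ has eigenvalues $i\alpha(X)$ for $X\in\tor$, and we call the highest root $\theta$. With our metric $\sum_\alpha\alpha(X)^2=|X|^2$, and the Ricci curvature of $G$ is $1/4$. Let $\|Y\|$ be the operator norm of $\ad Y$. It is $\Ad$-invariant and $\|Y\|\le|Y|\le\sqrt d\,\|Y\|$. Put
\[
\cA=\{X\in\tor:\ 0<\alpha(X)<2\pi\ \text{ for all }\alpha>0\}\;,\qquad\Omega=\{Y\in\g:\ \|Y\|<2\pi\}\;.
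\]
Both sets are convex, and $\cA$ is a simplex.

Since $G$ is simply connected, every $g\in G$ can be written $Ue^XU^{-1}$ with a unique $X=X(g)\in\bar\cA$. In particular the diameter of $G$ is at most $2\pi\sqrt d$. The singular elements, for which $X\in\partial\cA$, form a set of codimension three. Away from them,
\begin{equation}\label{polar}
dg\,g^{-1}=\Ad(U)\big(dX+(1-\Ad e^X)\,U^{-1}dU\big)\;.
\end{equation}
Haar measure is proportional to $\delta(X)^2dX\,dU$, where $\delta(X)=\prod_{\alpha>0}2\sin(\alpha(X)/2)$. It also follows from (\ref{polar}) that the Hessian of a class function $\phi$ is block diagonal. On $\tor$ it is the Euclidean Hessian, and on the real root plane of $\alpha$ it is multiplication by
\begin{equation}\label{hess}
\kappa(\alpha(X))\,\frac{\alpha(\nabla\phi)}{\alpha(X)}\;,\qquad\kappa(x)=\frac x2\cot\frac x2\;.
\end{equation}
The function $\kappa$ decreases on $[0,2\pi)$ from $\kappa(0)=1$. For invariant functions on the flat space $\g$ the same formula holds with $\kappa$ replaced by $1$.

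We write $\dist$ for the Riemannian distance, and $\varrho\le\dist$ for the bi-invariant distance defined by the length $\int\|\dot gg^{-1}\|dt$. Projection onto $\tor$ is an average of adjoint actions, so it does not increase $\|\cdot\|$. Hence (\ref{polar}) gives
\[
\varrho(e,g)=\|X(g)\|=\theta(X(g))\;.
\]

Brownian motion on $G$ avoids the singular set at positive times and has the form $U_se^{X_s}U_s^{-1}$. Here $X$ is the Doob transform by $\delta$ of Brownian motion killed on $\partial\cA$, and
\begin{equation}\label{skew}
dU=U\sum_{\alpha>0}\sum_{i=1,2}\frac{u_{\alpha,i}\circ dW^{\alpha,i}}{2\sin(\alpha(X)/2)}\;.
\end{equation}
The $u_{\alpha,i}$ are orthonormal bases of the root planes, and $W$ is a standard Brownian motion independent of $X$. For ${\rm Sp}(2N)$ the coordinates of $X$ are the $N$ non-intersecting walkers between two absorbing walls of \cite{FMS}.

In the same way, the radial part of Brownian motion on $\g$ is the Doob transform by $\varpi=\prod_{\alpha>0}\alpha$ of Brownian motion killed on the walls of the Weyl chamber. Dividing the two killed kernels gives, for $Y\in\Omega$,
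\begin{equation}\label{walk}
p_\sigma(e^Y)={\rm const}\cdot e^{-|Y|^2/2\sigma}\,\frac{\varpi}{\delta}(Y)\,\Psi_\sigma(Y)\;,
\end{equation}
where the constant does not depend on $Y$ and
\[
\Psi_\sigma(Y)={\rm Pr}\big(\text{the Brownian bridge in $\g$ from $0$ to $Y$, of duration $\sigma$, stays in }\Omega\big)\;.
\]
For ${\rm Sp}(2N)$ and $Y=0$ this is the identity of \cite{FMS} between the partition function and the distribution of the maximal height. Since $\Omega$ is convex, \emph{$\Psi_\sigma$ is log-concave}, by Pr\'ekopa's theorem (see \cite{BL}).

\subsection{Bounds on the heat kernel}

On a compact manifold of nonnegative Ricci curvature, a solution $0<v\le v_{\max}$ of $\partial_tv=\Delta v/2$ satisfies $t|\nabla\log v|^2\le2\log(v_{\max}/v)$ \cite{Ha}. The Harnack inequality \cite{LY} gives $\max p_{\sigma/2}\le2^{d/2}e^{{\rm diam}^2/\sigma}\min p_\sigma$. Together these yield
\begin{equation}\label{grad}
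|\nabla\log p_\sigma|\le C\sqrt d\,(\sigma^{-1/2}+\sigma^{-1})\;.
\end{equation}
Gradients on $G$ are identified with elements of $\g$ by $\langle\nabla\phi(g),v\rangle=\frac d{d\epsilon}\phi(e^{\epsilon v}g)|_{\epsilon=0}$.

Next consider a bridge of duration $\sigma$ from $x$ to $gx$, and let $\xi=\int\circ d\gamma\,\gamma^{-1}$. Multiplying a Brownian motion on the left by $e^{sv/\sigma}$ and applying the Cameron-Martin formula, one finds
\[
\E\,e^{\langle v,\xi\rangle/\sigma}=e^{|v|^2/2\sigma}\,p_\sigma(e^{-v}g)/p_\sigma(g)\;.
\]
Consequently
\begin{equation}\label{score}
0\le\Var\big(\langle v,\xi\rangle/\sigma\big)=|v|^2/\sigma+\Hess\log p_\sigma(g)(v,v)\;.
\end{equation}
The walkers provide an upper bound on this Hessian which does not depend on $G$.

\begin{lemma}\label{lhess}
There is an absolute $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and $r=\varrho(e,g)\le6$,
\[
-1\le\sigma\Hess\log p_\sigma(g)\le-\kappa(r)+C\sigma\;,\qquad\sigma\|\nabla\log p_\sigma(g)\|\le r+C\sigma\;.
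\]
\end{lemma}

\begin{proof}
The lower bound is (\ref{score}). For the others we may take $g=e^X$ with $X\in\cA$, and apply (\ref{hess}) to the three factors of (\ref{walk}). The Gaussian factor gives the terms $-\kappa(r)$ and $r$.

The function $\phi=\log(\varpi/\delta)$ is a sum over $\alpha>0$ of a fixed smooth even function of $\alpha(X)$. As $\sum_\alpha\alpha\otimes\alpha$ is the identity, its Euclidean Hessian is bounded by $C$ on $\{\|X\|\le6\}$. By symmetry $\alpha(\nabla\phi)$ vanishes where $\alpha(X)=0$. Integrating in the normal direction gives $|\alpha(\nabla\phi)|\le C|\alpha(X)|$. So this factor contributes at most $C$ to the Hessian and to $\|\nabla\log p_\sigma\|$.

The function $\phi=\log\Psi_\sigma$ is concave and Weyl invariant. Its Euclidean Hessian and the ratios $\alpha(\nabla\phi)/\alpha(X)$ are therefore nonpositive. So (\ref{hess}) can be positive only when $\alpha(X)>\pi$, and it is then at most $C|\nabla\phi|$. By (\ref{sup}) in Appendix A and Markov's inequality, $\Psi_\sigma\ge1/2$ on $\{\|Y\|\le6.1\}$ if $\sigma_0$ is small. Thus $-\log2\le\phi\le0$ on the Euclidean ball of radius $0.1$ about $X$, and concavity gives $|\nabla\phi(X)|\le10\log2$.
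\end{proof}

\section{The lattice model}

We first treat a chain of $n\ge2$ faces of areas $\tau_1,\dots,\tau_n$. Let $m$ be the probability measure on $G^{n-1}$ with density proportional to $\prod_{k=1}^np_{\tau_k}(x_{k-1}^{-1}x_k)$, where $x_0=x_n=e$. We show that
\begin{equation}\label{chain}
\Var_mf\le M^C\int|\nabla f|^2dm\;,\qquad M=dn\,(T+1/\tau_{\min})\;.
\end{equation}
This value of $M$ is used in Sections 3.1 and 3.2. The measure $m$ is the law of a Brownian loop $\gamma$ of duration $T$ at the times $s_k=\tau_1+\dots+\tau_k$. Let
\[
a(X)=\min_{\alpha>0}\min\{\alpha(X),\,2\pi-\alpha(X)\}
\]
be the smallest spacing of the walkers. It is concave on $\cA$, and $1$-Lipschitz as a class function on $G$. For $0<\epsilon\le1$, let $\cC_\epsilon$ be the event that $a(X_s)\ge\epsilon$ for all $s\in[s_1,s_{n-1}]$.

\subsection{Walkers which keep apart}

In this subsection we prove that, for smooth $f=f(\gamma_{s_1},\dots,\gamma_{s_{n-1}})$,
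\begin{equation}\label{apart}
\Var(f\,|\,\cC_\epsilon)\le Cn(1+T)^2\epsilon^{-4}\;\E\big[|\nabla f|^2\,\big|\,\cC_\epsilon\big]\;.
\end{equation}

Up to time $s_{n-1}$, the loop has a density proportional to $p_{\tau_n}(\gamma_{s_{n-1}})$ with respect to free Brownian motion. This density depends only on $X$. So on $[s_1,s_{n-1}]$ the angular part is still given by (\ref{skew}), with $U_{s_1}$ Haar distributed and with $U_{s_1}$, $W$ and $X$ independent.

The law of $X$ on this interval is Wiener measure, restricted to paths in $\cA$ and weighted by $(\delta p_{\tau_1})(X_{s_1})\,(\delta p_{\tau_n})(X_{s_{n-1}})$. By (\ref{walk}), its law given $\cC_\epsilon$ is therefore that of a Gaussian loop in $\tor$ of duration $T$, weighted by
\[
(\varpi\Psi_{\tau_1})(X_{s_1})\;(\varpi\Psi_{\tau_n})(X_{s_{n-1}})\;{\bf 1}_{\cC_\epsilon}\;.
\]
This weight is log-concave. A Gaussian measure with a log-concave weight satisfies $\Var\phi\le\E|D\phi|^2$, where $D$ is the Cameron-Martin gradient \cite{BL,FU}. We apply this to $\phi(X)=\E[f|X]$, defined for all paths by truncating the coefficients of (\ref{skew}) smoothly outside $\epsilon\le\alpha\le2\pi-\epsilon$.

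Vary $X\in\cC_\epsilon$ in a direction $k$ of unit Cameron-Martin norm, so that $|k_s|\le\sqrt T$, keeping $U_{s_1}$ and $W$ fixed. The variation of $U_s$ is $Z_sU_s$, where
\[
Z_s=\int_{s_1}^s\Ad(U)\sum_{\alpha,i}q'(\alpha(X))\,\alpha(k)\,u_{\alpha,i}\circ dW^{\alpha,i}\;,\qquad q(x)=\frac1{2\sin(x/2)}\;.
\]
The It\^o correction vanishes because $[u_{\alpha,i},u_{\alpha,i}]=0$. As $|q'|\le C\epsilon^{-2}$, we get $\E[|Z_s|^2|X]\le CT^2\epsilon^{-4}$. The variation of $\gamma_s$ has length at most $|k_s|+2|Z_s|$. By the Cauchy-Schwarz inequality,
\[
|D\phi|^2\le Cn(1+T)^2\epsilon^{-4}\,\E\big[|\nabla f|^2\,\big|\,X\big]\;.
\]

It remains to bound $\Var(f|X)$. Haar measure has Poincar\'e constant at most $4$, and a unit variation of $U_{s_1}$ moves each $\gamma_s$ by at most $2$. A unit Cameron-Martin variation $k$ of $W$ gives $Z_s=\int\Ad(U)\sum q(\alpha(X))u_{\alpha,i}\dot k^{\alpha,i}$, whose length is at most $C\sqrt T/\epsilon$. The Poincar\'e inequality for the pair $(U_{s_1},W)$ then yields
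\[
\Var(f|X)\le Cn(1+T\epsilon^{-2})\,\E\big[|\nabla f|^2\,\big|\,X\big]\;.
\]
Adding the two contributions proves (\ref{apart}).

\subsection{Removing the restriction}

It is not enough to know that $\cC_\epsilon$ is likely, since $f$ may live on a set of exponentially small measure. We show that $\cC_\epsilon$ is likely in the vicinity of \emph{every} lattice configuration. The reason is cubic level repulsion.

\begin{lemma}\label{lrep}
Let $g$ be a random element of $G$ whose density has a logarithm which is $K$-Lipschitz, $K\ge1$. Then ${\rm Pr}(a(g)\le\epsilon)\le(dK)^C\epsilon^3$.
\end{lemma}

\begin{proof}
The function $a$ is the minimum of the simple roots and of $2\pi-\theta$. Let $X_*$ be the point where these all take the same value $a_*$. Then $2\pi/d\le a_*\le\pi$, since $2\pi/a_*$ is one plus the height of $\theta$. Write $X=(1-t)X_0+tX_*$ with $X_0\in\partial\cA$, so that $a(X)=ta_*$. Given $U$ and $X_0$, the density of $t$ is proportional to $(1-t)^{\dim\tor-1}\delta(X)^2$ times the density of $g$.

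One of the factors of $\delta$ is $2\sin(ta_*/2)$. Each of the others is concave and nonnegative for $t\in[0,1]$, so its logarithmic derivative is at least $-2$ on $(0,1/2]$. The density of $t$ therefore has the form $t^2e^{\psi(t)}$, with $\psi'\ge-K_1$ on $(0,1/2]$ and $K_1=CdK$. Thus $\psi(t)\le\psi(t')+1$ whenever $t\le t'\le1/K_1$. For $\eta\le1/(2K_1)$, comparing $[0,\eta]$ with $[1/(2K_1),1/K_1]$ gives ${\rm Pr}(t\le\eta)\le C(K_1\eta)^3$. For larger $\eta$ this bound is trivial.
\end{proof}

Put $w(x)={\rm Pr}(\cC_\epsilon\,|\,\gamma_{s_k}=x_k\text{ for all }k)$, and let $zx=(zx_1,\dots,zx_{n-1})$ for $z\in G$. By (\ref{grad}) we can choose $r=M^{-C}$ such that the densities of $m$ at $x$ and $zx$ differ by a factor at most $2$ when $\dist(e,z)\le r$. Let $z$ have density $p_\sigma$ with $\sigma=r^2/2d$, conditioned on $\dist(e,z)\le r$. The distance travelled by Brownian motion is dominated by a $d$-dimensional Bessel process, because the Ricci curvature is nonnegative. So the conditioning event has probability at least $1/2$. We claim that, for a suitable $\epsilon=M^{-C}$,
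\begin{equation}\label{local}
\E_z\,w(zx)\ge1/2\qquad\text{for every }x\;.
\end{equation}

Given $x$, the path consists of independent bridges. On the first half of each bridge the drift is at most $M^C$ by (\ref{grad}). The path there is thus a Brownian motion multiplied on the left by an $M^C$-Lipschitz path. The second half is handled by time reversal. By the Bessel comparison and Kolmogorov's criterion, the H\"older constant of $\gamma$ of exponent $2/5$ is at most $M^C$, with conditional probability at least $3/4$. On this event the path is covered by $M^C\epsilon^{-5/2}$ balls of radius $\epsilon$.

If $a(zg)\ge2\epsilon$ for the centre $g$ of each ball, then $z\gamma\in\cC_\epsilon$. By Lemma \ref{lrep} and (\ref{grad}), this fails with probability at most $M^C\epsilon^{-5/2}\epsilon^3$, which is below $1/4$ for a suitable $\epsilon=M^{-C}$. On $[s_1,s_{n-1}]$ the path $z\gamma$ has the conditional law corresponding to $zx$. This proves (\ref{local}).

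Now let $\bar f=\E[f|\cC_\epsilon]$. By (\ref{local}),
\[
(f(x)-\bar f)^2\le4\,\E_z\big[w(zx)(f(zx)-\bar f)^2\big]+4\,\E_z\,(f(zx)-f(x))^2\;.
\]
Writing $z=e^v$ with $|v|\le r$, the last square is at most $nr^2\int_0^1|\nabla f(e^{tv}x)|^2dt$. We integrate over $x$ and change variables, to obtain
\[
\Var_mf\le8\,\E\big[(f-\bar f)^2;\,\cC_\epsilon\big]+8nr^2\int|\nabla f|^2dm\;.
\]
Together with (\ref{apart}), this proves (\ref{chain}).

\subsection{General lattices: proof of Theorem \ref{t1}}

We reduce to the chain by the usual gauge fixing (see \cite{Le}). If there is only one face then $\mu_\Gamma$ is Haar measure, so suppose that there are $n\ge2$. Choose a spanning tree. Under $\mu_\Gamma$, the link from $p$ to $p'$ can be written $v_p^{-1}uv_{p'}$. The $v_p$ are Haar distributed and independent of each other and of the $u$'s, and $u=e$ on the tree.

The remaining links are dual to a spanning tree of the faces, which we root. Let $u_f$ be the variable on the link between $f$ and its parent, with $u_f=e$ for the root. With suitable orientations, $U_{\partial f}$ is conjugate to the inverse of
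\[
g_f=u_f\,(u_{f_1}\cdots u_{f_k})^{-1}\;,
\]
where $f_1,\dots,f_k$ are the children of $f$ in cyclic order. Number the faces in depth-first order and put $x_k=g_1\cdots g_k$. By induction $u_f$ is the product of the consecutive $g$'s attached to $f$ and its descendants. Hence $x_n=e$, and each $u_f$ has the form $x_i^{-1}x_j$. These changes of variables are triangular and preserve Haar measure, so $x$ has law $m$.

Each link is thus a product of at most four of the $v$'s and $x$'s or their inverses. So $\mu_\Gamma$ is the image of $m\otimes{\rm Haar}$ under a $4\sqrt E$-Lipschitz map. Since $n\le E+1$, the Poincar\'e inequality follows from (\ref{chain}).

Let $e^{V}$ be the density of $\mu_\Gamma$. By (\ref{grad}), both $|\nabla V|$ and $|V|$ are at most $M^C$. Haar measure on $G^E$ satisfies $\Ent(u^2)\le8\int|\nabla u|^2$ by the Bakry-\'Emery criterion. Taking $u=Fe^{V/2}$ gives
\[
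\Ent_{\mu_\Gamma}(F^2)\le16\int|\nabla F|^2d\mu_\Gamma+M^C\int F^2d\mu_\Gamma\;.
\]
Rothaus's inequality $\Ent(F^2)\le\Ent((F-\E F)^2)+2\Var F$ (see \cite[Ch.~5]{BGL}) and the Poincar\'e inequality complete the proof.\hfill$\square$

\section{The continuum model}

From now on $\E$ and $\|\cdot\|_2$ refer to $\mu$ unless stated otherwise. We use the following facts from \cite{G91}. The process $b_t=\int_0^t\circ d\gamma\,\gamma^{-1}$ is a semimartingale on $[0,1]$, and its integrals against bounded deterministic functions have all moments. For $h\in H$,
\begin{equation}\label{ibp}
\partial_h(db)=\dot h\,dt+[h,db]\;,\qquad\E\,\partial_h\Phi=\frac1T\,\E[\Phi\,j_h]\;,\qquad j_h=\int_0^1\langle\dot h,db\rangle\;.
\end{equation}
Here $\Phi$ may be a smooth function of finitely many $\gamma_t$ and finitely many such integrals, with all moments of $\Phi$ and its derivatives finite. In particular $\cE$ is closable, and we use the same letter for its closure.

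\subsection{Instability of instantons}

The instantons are the closed geodesics $\gamma_t=e^{t\xi}$. A geodesic is unstable once $\|\xi\|>2\pi$, and its unstable directions come in pairs \cite{Bo}. The next lemma turns this into an inequality valid for all states. The difficulty is to follow the unstable directions, which rotate with $\xi$, at a cost independent of the rank.

\begin{lemma}\label{lhardy}
Let $0\le\iota<1$ and $\xi=b_1-b_\iota$. For every cylinder function $F$,
\[
\E\big[\|\xi\|F^2\big]\le(7+CT)\,\|F\|_2^2+4\,\cE(F)\;.
\]
\end{lemma}

\begin{proof}
Conjugation by a constant preserves $\mu$, $\cE$ and $\|\xi\|$. Replacing $F$ by $(\eta+\int F(g\gamma g^{-1})^2dg)^{1/2}$ does not increase $\cE$. Letting $\eta\downarrow0$, we may assume that $F$ is invariant under conjugation.

For a path $h$ with $h(0)=h(1)$, let $\partial_h$ be the derivative along $e^{\epsilon h}\gamma e^{-\epsilon h(0)}$. It differs from $\partial_{h-h(0)}$ by an infinitesimal conjugation. So (\ref{ibp}) remains valid, and $\partial_hF=\partial_{h-h(0)}F$.

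Let $H_\theta\in\tor$ be dual to $\theta$ and put $\nu=|\theta|^{-2}$. Orient the root plane of $\theta$ so that $u=u_{\theta,1}-iu_{\theta,2}$ satisfies $[X,u]=i\theta(X)u$. Then $[u_{\theta,1},u_{\theta,2}]=H_\theta$. For $g\in G$ write $H^g=\Ad(g)H_\theta$ and $u^g=\Ad(g)u$. With $\ell=1-\iota$ and $\vartheta(t)=2\pi(t-\iota)_+/\ell$, define
\[
h_1=\frac{\sqrt\ell}{2\pi}\,{\rm Im}\big(e^{i\vartheta}u^g\big)\;,\qquad h_2=\frac{\sqrt\ell}{2\pi}\,{\rm Re}\big(e^{i\vartheta}u^g\big)\;,\qquad y=\frac1{\sqrt\ell}\int_\iota^1e^{i\vartheta}db\;.
\]
The derivatives $\dot h_1,\dot h_2$ are orthonormal in $L^2$, vanish on $[0,\iota)$, and satisfy $[\dot h_a,h_a]=-H^g/2\pi$ on $(\iota,1]$. Abbreviate $\partial_a=\partial_{h_a}$ and $j_a=j_{h_a}$, and extend the inner product bilinearly. From (\ref{ibp}) we get, for $v\in\g$,
\begin{equation}\label{three}
\begin{gathered}
\partial_aj_a=1-\frac{\langle H^g,\xi\rangle}{2\pi}\;,\qquad\sum_aj_a^2=|\langle u^g,y\rangle|^2\;,\\
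\sum_a\langle v,\partial_a\xi\rangle^2=\frac{\ell^2}{4\pi^2}\,|\langle[v,u^g],y\rangle|^2\;.
\end{gathered}
\end{equation}

We average over $g$ with the probability density $\omega(g)\propto e^{\beta\langle H^g,\xi\rangle}$, where $\beta>0$ is chosen below. It has all moments under $\mu$, since $\xi$ has exponential moments by Section 2.2. For $0<s<1$ we have
\[
T(\partial_aF)^2\ge s\,j_a\,\partial_a(F^2)-s^2j_a^2F^2/T\;.
\]
Multiply by $\omega$, integrate by parts using (\ref{ibp}), sum over $a$ and integrate over $g$. As $\sum_a(\partial_aF)^2\le|\nabla F|^2$ for each $g$, this gives
\begin{equation}\label{hardy}
\cE(F)\ge s\,\E\Big[F^2\Big(\frac{\langle\bar H,\xi\rangle}\pi-2+\frac{1-s}T\,Q(y)-\int\omega\sum_aj_a\,\partial_a\log\omega\;dg\Big)\Big]\;,
\end{equation}
where $\bar H=\int\omega H^gdg$ and $Q(y)=\int\omega\,|\langle u^g,y\rangle|^2dg$.

We now show that the last term is dominated by $Q(y)$. We have $\partial_a\log\omega=\beta\langle H^g-\bar H,\partial_a\xi\rangle$ and $[H^g,u^g]=iu^g/\nu$. The vector $\bar H$ is the gradient at $\xi$ of the invariant function $S_\beta$ of Appendix A, so it commutes with $\xi$. The nonnegative Hermitian form $Q$ is therefore invariant under $\Ad(e^{t\bar H})$, and can be diagonalized together with $\ad\bar H$. Since $\|\bar H\|\le\|H_\theta\|=1/\nu$,
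\[
\int\omega\,|\langle[\bar H,u^g],y\rangle|^2dg=Q([\bar H,y])\le Q(y)/\nu^2\;.
\]
By (\ref{three}) it follows that $\int\omega\sum_a(\partial_a\log\omega)^2dg\le(\beta/\pi\nu)^2Q(y)$. By Cauchy-Schwarz, the last integral in (\ref{hardy}) is at most $\beta Q(y)/\pi\nu$.

Take $s=9/10$ and $\beta=\pi\nu/(10T)$. The last two terms of (\ref{hardy}) then have a nonnegative sum, and (\ref{soft}) gives $\langle\bar H,\xi\rangle\ge0.9\|\xi\|-CT$. The lemma follows because $2\pi/0.9<7$ and $\pi/0.81<4$.
\end{proof}

\subsection{Large oscillations cost energy}

Divide $[0,1]$ at the times $t_k=k/n$, with $n\ge2$, and put
\[
\tau=\frac Tn\;,\qquad R_k=\sup_{t_{k-1}\le t\le t_k}\varrho(\gamma_{t_{k-1}},\gamma_t)\;,\qquad R=\max_kR_k\;.
\]
By bi-invariance, $|R_k(e^h\gamma)-R_k(\gamma)|\le\sup_t|h(t)-h(t_{k-1})|\le|h|_H/\sqrt n$, the supremum being over the $k$-th interval. Approximating $R_k$ by finite maxima, we see that it lies in the domain of $\cE$, with $T|\nabla R_k|^2\le\tau$. The same holds for $R$.

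\begin{lemma}\label{losc}
For $F$ in the domain of $\cE$,
\[
\E[R_kF^2]\le C\sqrt\tau\,\big(\|F\|_2^2+\cE(F)\big)+\frac{(7+CT)\|F\|_2^2+4\,\cE(F)}{n-1}\;.
\]
\end{lemma}

\begin{proof}
The rotation $\gamma\mapsto\gamma_s^{-1}\gamma_{s+\cdot}$, with time taken modulo $1$, preserves $\mu$. It acts on directions by the isometry $h\mapsto\Ad(\gamma_s^{-1})(h(s+\cdot)-h(s))$, so it preserves $\cE$. We may thus take $k=1$. By approximation we may also assume that $F$ is a cylinder function and that $R_1$ is a maximum over finitely many times. Put $\iota=1/n$ and $\xi=b_1-b_\iota$.

Let $P$ be the law of free Brownian motion on $[0,\iota]$, realized as $d\gamma=\gamma\circ dW$ with $W$ of variance $T$. Let $\rho$ and $f$ be the densities with respect to $P$ of the restrictions of $\mu$ and $F^2\mu$ to this interval. Both are cylinder functions. Take a direction $h$ on $[0,\iota]$ with $h(0)=0$, and extend it linearly on $[\iota,1]$ to an element of $H$. Subtracting the integration by parts formulas for $P$ and for $\mu$ gives
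\begin{equation}\label{marg}
\partial_hf=\rho\;\E\Big[\partial_h(F^2)+\frac{\langle h(\iota),\xi\rangle}{T(1-\iota)}\,F^2\;\Big|\;\gamma|_{[0,\iota]}\Big]\;.
\end{equation}
Both sides are linear in $h$, so this remains true when $h$ is bounded in $H$ and depends on $\gamma|_{[0,\iota]}$.

A shift of $W$ in the direction $k$ moves $\gamma$ in the direction $h$ with $\dot h=\Ad(\gamma)\dot k$, and changes $R_1$ at a rate at most $\int\|\dot k\|dt$. So the Malliavin derivative $D_tR_1$ takes its values in the convex $\Ad$-invariant set
\[
{\cal K}=\{v\in\g:\ |\langle v,Y\rangle|\le\|Y\|\text{ for all }Y\}\;.
\]
The Gaussian covariance identity \cite[\S2.9]{NP} reads
\[
\Cov_P(R_1,f)=T\,\E_P\int_0^\iota\langle v_t,D_tf\rangle\,dt\;,\qquad v_t=\int_0^\infty e^{-s}P_sD_tR_1\,ds\;,
\]
where $P_s$ is the Mehler semigroup. Here $v_t\in{\cal K}$ by convexity.

We apply (\ref{marg}) with $\dot h=\Ad(\gamma_t)v_t\in{\cal K}$. Then $|\dot h|\le1$ on $[0,\iota]$, so $|h|_H^2\le1/(n-1)$. Moreover $|\langle h(\iota),\xi\rangle|\le\iota\|\xi\|$. Hence
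\[
\E[R_1F^2]\le\E_P[R_1]\,\|F\|_2^2+2\sqrt{\frac T{n-1}}\;\|F\|_2\,\cE(F)^{1/2}+\frac{\E[\|\xi\|F^2]}{n-1}\;.
\]
We conclude by (\ref{sup}) and Lemma \ref{lhardy}.
\end{proof}

In the rest of this section we assume that
\begin{equation}\label{stand}
n\ge220\;,\qquad\tau\le\tau_*\;,
\end{equation}
where $\tau_*$ is a sufficiently small absolute constant. Lemma \ref{losc} then gives $\E[R_kF^2]\le0.035\|F\|_2^2+0.02\,\cE(F)$. In particular,
\begin{equation}\label{dir}
\|F\|_2^2\le4\,\cE(F)\qquad\text{if $F$ vanishes on }\{R_k\le0.04\}\;.
\end{equation}

We iterate this bound, as in an Agmon estimate. Let $r_j=0.04+4j\sqrt\tau$ and $m_j=\E[F^2;R_k\ge r_j]$. Apply (\ref{dir}) to the product of $F$ with the function of $R_k$ which rises linearly from $0$ at $r_{j-1}$ to $1$ at $r_j$. This gives $m_j\le8\,\cE(F)+m_{j-1}/2$. Iterating and summing over $k$, we find for the event $B=\{R\ge0.045\}$
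\begin{equation}\label{agmon}
\E[F^2;B]\le16n\,\cE(F)+\eta\,\|F\|_2^2\;,\qquad\eta=n\,2^{-\lfloor1/(800\sqrt\tau)\rfloor}\;.
\end{equation}

Let $\chi$ be the function of $R$ which equals $1$ for $R\le0.045$, vanishes for $R\ge0.05$ and is linear in between. For $\tau_*$ small we have $T|\nabla\chi|^2\le{\bf 1}_B$. Suppose that, for some $K\ge1$ and all cylinder functions $F$,
\begin{equation}\label{goal}
\Var(\chi F)\le K\big(\cE(F)+\E[F^2;B]\big)\;.
\end{equation}
For $F$ of mean zero, $\|F\|_2^2\le2\Var(\chi F)+2\,\E[F^2;B]\le2K\cE(F)+4K\,\E[F^2;B]$. By (\ref{agmon}), we conclude that
\begin{equation}\label{crit}
8K\eta\le1\quad\Longrightarrow\quad\lambda(G,T)\ge\frac1{132\,nK}\;.
\end{equation}
It remains to prove (\ref{goal}).

\subsection{Small area: proof of Theorem \ref{t3}}

We use the Hessian of the logarithm of the heat kernel, in the manner of \cite{GoM,Ai00}. Call a path \emph{tame up to time} $t_*<1$ if
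\[
\varrho(e,\gamma_t)\le6\ \text{ for }t\le t_*\;,\qquad\varrho(e,\gamma_t)\le\tfrac1{10}\ \text{ for }\tfrac{219}{220}\le t\le t_*\;.
\]
Write $\Lip\Phi(\gamma)=\limsup_{h\to0}|\Phi(e^h\gamma)-\Phi(\gamma)|/|h|_H$, the limit being taken in $H$.

\begin{lemma}\label{ltame}
Let $\gamma$ be a bridge on $[0,1]$ from any point to $e$, with generator $\sigma\Delta/2$ and $\sigma$ below a small absolute constant. Let $\Phi$ be a function of $\gamma|_{[0,t_*]}$, Lipschitz for the uniform distance, which vanishes unless $\gamma$ is tame up to time $t_*$. Then $\Var\Phi\le C\sigma\,\E(\Lip\Phi)^2$ under the law of this bridge.
\end{lemma}

\begin{proof}
The bridge solves $d\gamma=\gamma\circ dW+\sigma V_t(\gamma)\gamma\,dt$, where $W$ has variance $\sigma$ and $V_t=\nabla\log p_{\sigma(1-t)}$. The coefficients are smooth up to time $t_*$, so $\Phi$ is a Malliavin differentiable function of $W$. Its derivative vanishes almost surely on $\{\Phi=0\}$, and we need only consider tame paths.

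A shift of $W$ in the direction $k$ moves $\gamma$ in the direction $h$, where $h(0)=0$ and
\[
\dot h=L_th+\Ad(\gamma)\dot k\;,\qquad L_th=\sigma\big(\partial_hV_t+[V_t,h]\big)\;.
\]
The symmetric part of $L_t$ is $\sigma\Hess\log p_{\sigma(1-t)}$, and its antisymmetric part has norm at most $\frac32\sigma\|V_t\|$. By Lemma \ref{lhess}, with $r=\varrho(e,\gamma_t)$, the operator $(1-t)L_t+1$ has norm at most
\[
1-\kappa(r)+\tfrac32r+C\sigma\;.
\]
This is at most $C$ for $t\le t_*$, and at most $1/4$ for $219/220\le t\le t_*$. Before time $219/220$ we use Gronwall's lemma. After it we have
\[
\frac d{dt}\,\frac{|h|^2}{1-t}\le-\frac{|h|^2}{2(1-t)^2}+\frac{2|h||\dot k|}{1-t}\le-\frac{|h|^2}{4(1-t)^2}+4|\dot k|^2\;.
\]
It follows that
\[
\int_0^{t_*}|\dot h|^2dt+\frac{|h(t_*)|^2}{1-t_*}\le C\int|\dot k|^2dt\;.
\]
The left side is the squared norm in $H$ of $h$ extended linearly to zero. So the Malliavin derivative of $\Phi$ has norm at most $C\Lip\Phi$, and the Gaussian Poincar\'e inequality proves the lemma.
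\end{proof}

Now take $n=220$ and $T\le T_0$. If $\chi\neq0$, every $R_k$ is at most $1/20$. Going round the loop in the shorter direction, we get $\varrho(e,\gamma_t)\le111/20<6$ for all $t$. On the last interval $\varrho(e,\gamma_t)\le1/10$. So the path is tame.

To apply Lemma \ref{ltame} with $\sigma=T$, omit the times in $(t_*,1)$ from the supremum defining $R_n$, keeping the time $1$. For $t_*$ close to $1$, the resulting modification $\Phi$ of $\chi F$ satisfies the hypotheses of the lemma, and
\begin{equation}\label{lip}
T(\Lip\Phi)^2\le2T|\nabla F|^2+2F^2\,{\bf 1}_B\;.
\end{equation}
Letting $t_*\uparrow1$ gives (\ref{goal}) with an absolute constant $K$. If $T_0$ is small enough, then (\ref{stand}) holds and $8K\eta\le1$. Theorem \ref{t3} follows from (\ref{crit}).\hfill$\square$

\subsection{All areas: proof of Theorem \ref{t2}}

By Theorem \ref{t3} we may assume that $T\ge T_0$. Take
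\[
n=\max\big\{n_0,\ \lceil d^2(1+T)^2\rceil\big\}\;,
\]
where $n_0$ is a large absolute constant. Then $T_0/n\le\tau\le n^{-1/2}$, and (\ref{stand}) holds. Let $\Phi=\chi F$, let $x=(\gamma_{t_1},\dots,\gamma_{t_{n-1}})$, and put $f(x)=\E[\Phi|x]$.

Given $x$, the $n$ pieces of the path are independent. After a change of time scale and a right translation, each is a bridge to $e$ as in Lemma \ref{ltame}, with $\sigma=\tau$. If $\chi\ne0$, it stays within $\varrho$-distance $1/10$ of $e$. We apply the lemma to each piece in turn, holding the others fixed and truncating near its right endpoint as above. The change of time scale converts the factor $\tau$ into $T$. By subadditivity of the variance and (\ref{lip}),
\begin{equation}\label{uv}
\E\Var(\Phi|x)\le Cn\big(\cE(F)+\E[F^2;B]\big)\;.
\end{equation}

Next we bound the gradient of $f$. For a unit vector $v\in\g$, let $h$ be the piecewise linear path equal to $v$ at $t_k$ and to $0$ at the other $t_l$. Applying (\ref{ibp}) to the product of $\Phi$ with a test function of $x$ gives the weak derivative
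\[
\langle\nabla_kf,v\rangle=\E[\partial_h\Phi\,|\,x]-\Cov(\Phi,\,j_h/T\,|\,x)\;.
\]
Here $|h|_H^2=2n$ and $j_h/T=\langle v,\,2b_{t_k}-b_{t_{k-1}}-b_{t_{k+1}}\rangle/\tau$. If two consecutive points of $x$ are at $\varrho$-distance more than $1/20$, then $\Phi=0$ given $x$ and the covariance vanishes. Otherwise (\ref{score}) and Lemma \ref{lhess} give $\Var(j_h/T\,|\,x)\le C/\tau$. Hence
\begin{equation}\label{ir}
\E|\nabla f|^2\le\frac{Cn}\tau\big(\cE(\Phi)+\E\Var(\Phi|x)\big)\;,\qquad\cE(\Phi)\le2\,\cE(F)+2\,\E[F^2;B]\;.
\end{equation}

The law of $x$ is the chain measure of Section 3, with $M\le n^C$, and (\ref{chain}) extends to Sobolev functions by density. Since $\Var\Phi=\E\Var(\Phi|x)+\Var f$, the bounds (\ref{chain}), (\ref{uv}) and (\ref{ir}) prove (\ref{goal}) with $K=n^C$. On the other hand $\eta\le2n\,2^{-n^{1/4}/800}$, so $8K\eta\le1$ if $n_0$ is large enough. By (\ref{crit}) we have $\lambda(G,T)\ge n^{-C}$, which is Theorem \ref{t2}.\hfill$\square$

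\section{Conclusion}

We have shown that, for simply connected simple gauge groups and the heat-kernel action, both the lattice Langevin dynamics and the continuum loop dynamics on the sphere relax in a time polynomial in $N$ at every fixed coupling. At small area the continuum relaxation time is bounded in $N$. The correspondence with non-intersecting walkers was used in two ways. It provides coordinates in which the non-convex Yang-Mills measure becomes log-concave, up to free angular noise. It also gives bounds on the heat kernel which are uniform in the rank.

Whether $\lambda(G,T)$ is bounded below uniformly in $G$ at and beyond the Douglas-Kazakov point remains open. There is some evidence that it is. By (\ref{walk}), the logarithm of the holonomy of a simple loop enclosing area $s$ has a density on $\Omega$ proportional to
\[
\exp\Big(-\frac{T|Y|^2}{2s(T-s)}\Big)\,\Psi_s(Y)\,\Psi_{T-s}(Y)\;.
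\]
Since the exponential map is $1$-Lipschitz, this holonomy satisfies the Poincar\'e inequality with the Gaussian constant $s(T-s)/T$, for all $G$ and $T$. Our polynomial loss arises only when several loops are considered together, from the rapid rotation of eigenvectors when two walkers come close.

\appendix

\section{A smooth substitute for the operator norm}

Recall that $\nu=|\theta|^{-2}$ and $H^g=\Ad(g)H_\theta$. For $\beta>0$ let
\[
S_\beta(Y)=\frac1\beta\log\int_Ge^{\beta\langle H^g,Y\rangle}dg\;.
\]
This function is convex and $\Ad$-invariant, and vanishes at $0$. Its gradient is an average of the $H^g$, and its Hessian is $\beta$ times their covariance. Hence $|\nabla S_\beta|^2\le1/\nu\le1$ and $\Delta S_\beta\le\beta/\nu$. We claim that
\begin{equation}\label{soft}
\langle\nabla S_\beta(Y),Y\rangle\ge S_\beta(Y)\ge0.9\,\|Y\|-C\nu/\beta\;.
\end{equation}
The first inequality is convexity.

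For the second, give the orbit $O=\{H^g\}$ the quotient metric of $G$. Its dimension is the number of roots not orthogonal to $\theta$. Each of these has $|\langle\alpha,\theta\rangle|\ge|\theta|^2/2$, and $\sum_\alpha\langle\alpha,\theta\rangle^2=|\theta|^2$. So $\dim O\le4\nu$. A homogeneous space with the metric induced by the Killing form has Ricci curvature at least $1/4$ \cite[Ch.~7]{Be}. By Myers's theorem the diameter of $O$ is at most $4\pi\sqrt\nu$. By the Bishop-Gromov inequality, a ball of radius $\sqrt{\nu/5}$ then carries a fraction at least $(4\pi\sqrt5)^{-4\nu}$ of the volume.

The maximum of $\langle\,\cdot\,,Y\rangle$ on $O$ is at least $\|Y\|$, as one sees by taking $Y$ in the positive chamber. A geodesic of unit speed has the form $H'=\Ad(e^{sv})H^g$ with $|v|=1$. Along it, the second derivative of this function is $-\langle[v,H'],[v,Y]\rangle\ge-\|Y\|/\nu$. So $\langle\,\cdot\,,Y\rangle\ge0.9\|Y\|$ on the ball of radius $\sqrt{\nu/5}$ about a maximum. This proves (\ref{soft}).

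Finally, let $W$ and $\gamma$ be standard Brownian motions on $\g$ and $G$, started from $0$ and $e$. Then
\begin{equation}\label{sup}
\E\sup_{s\le\sigma}\|W_s\|\le C\sqrt\sigma\;,\qquad\E\sup_{s\le\sigma}\varrho(e,\gamma_s)\le C\sqrt\sigma\;.
\end{equation}
Indeed, by It\^o's formula $S_\beta(W_s)$ is at most $\beta s/2\nu$ plus a martingale of quadratic variation at most $s$. The same is true of $S_\beta(X(\gamma_s))$. To see this, note that $\alpha(\nabla S_\beta)/\alpha(X)\ge0$ by convexity and symmetry. Since $\kappa\le1$, formula (\ref{hess}) shows that the Laplacian of $S_\beta$ on $G$ is at most its Laplacian on $\g$. Doob's inequality and (\ref{soft}), with $\beta=\nu/\sqrt\sigma$, now give (\ref{sup}).

\end{document}
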